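\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\qri}{qri}

\title{Zero duality gap in extended monotropic programming\\
from closedness at a single point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The zero duality gap theorem of Bertsekas and of
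Bo\c{t} and Csetnek requires a closedness condition at every feasible point. We
show that one point of the quasi relative interior of the feasible set is enough
when the blocks are finitely coupled, as they always are in finite dimensions, and
that neither restriction can be dropped. We also characterize, one block at a time,
the objectives for which no finite system of linear constraints produces a gap.

\section{Preliminaries}

Let $X_1,\dots,X_m$ be real separated locally convex spaces, $S$ a closed linear
subspace of $X=\prod_{i=1}^m X_i$, and $f_i:X_i\to\B$ proper convex functions whose
lower semicontinuous hulls $\cl f_i$ are proper. Our subject is the
\textit{extended monotropic programming problem} together with its dual,
$$(P)\quad \inf_{x\in S}\ \sum_{i=1}^m f_i(x_i),\qquad\qquad
(D)\quad \sup_{x^*\in S^\bot}\ -\sum_{i=1}^m f_i^*(x_i^*).$$
The case $X_i=\R$ is Rockafellar's monotropic programming \cite{rock-net}. We write
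$g(x)=\sum_i f_i(x_i)$, assume that the feasible set $F=S\cap\dom g$ is nonempty,
and denote optimal values by $v(\cdot)$. For $x\in F$ and $\varepsilon>0$ let
$$T(x,\varepsilon)=S^\bot+\prod_{i=1}^m\partial_\varepsilon f_i(x_i).$$

Correcting and extending a finite-dimensional result of Bertsekas
\cite[Proposition 4.1]{bertsekas}, Bo\c{t} and Csetnek \cite[Theorem 3.2]{bc} proved
that $v(P)=v(D)$ if
\begin{equation}\label{top}
g=\cl g\ \mbox{ on }\ S\cap\dom(\cl g)
\end{equation}
and $T(x,\varepsilon)$ is closed for \textit{every} $x\in F$ and every
$\varepsilon>0$. Burachik and Majeed \cite{bm} replaced $S$ by a cone. The result
closest to ours is due to Borwein, Burachik and Yao \cite[Theorem 3.2]{bby}. Under
\eqref{top}, it says that the gap vanishes for all linear perturbations of the
objective if and only if, for some $c>0$,
\begin{equation}\label{bby}
\cl T(x,\varepsilon)\subseteq T(x,c\varepsilon)\quad\forall x\in F\ \ \forall\varepsilon>0.
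\end{equation}
For characterizations of duality with infinitely many summands see Luc and Volle
\cite{lv} and Dinh, Goberna and Volle \cite{dgv}.

The proofs in \cite{bc,bby} use the hypothesis at $\varepsilon$-optimal points. They
lose a multiple of $\varepsilon$, because all blocks share the same tolerance, and
then let $\varepsilon$ tend to $0$. At a fixed non-optimal point this reasoning only
bounds the gap. Our main result, Theorem \ref{main}, shows that the gap is
nevertheless zero. In finite dimensions, under \eqref{top}, it reads:
\begin{quote}
\textit{if $T(\bar x,\varepsilon)$ is closed for all $\varepsilon>0$ at one
relative interior point $\bar x$ of $F$, then $v(P)=v(D)$.}
\end{quote}
Relative interior points of $F$ always exist, and $\bar x$ may be arbitrarily far
from optimal. The theorem holds in locally convex spaces for finitely coupled
problems, defined below. The new ingredient is that closedness of
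$T(\bar x,\varepsilon)$ passes to the individual blocks, so that each block can be
given its own tolerance. Our second result, Theorem \ref{blocks}, does without the
sets $T(x,\varepsilon)$. It gives a condition on each $f_i$ alone, again at one
point, which is necessary and sufficient for the absence of a gap under all linear
perturbations and all finite systems of linear constraints satisfied at that point.

Section 2 shows that the one-point hypothesis is strictly weaker than the
closedness hypothesis of \cite{bc}. It also shows that the one-point statement is
false at relative boundary points, false for infinite coupling, and false if
closedness is relaxed as in \eqref{bby}. The theorems are proved in Section 3.

Our notation is that of \cite{bc,zal}. Dual spaces carry the weak$^*$ topology. We
write $\delta_U$ and $\sigma_U$ for the indicator and support functions of a set
$U$, $\cone U=\R_+U$, $\square$ for infimal convolution, and $\pr_i$ for the
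projection of $X$ onto $X_i$. If $f(x)\in\R$, then
$\partial_\varepsilon f(x)=\{y: f(x)+f^*(y)\le\langle y,x\rangle+\varepsilon\}$.
The \textit{quasi relative interior} $\qri U$ of a convex set $U$ consists of those
$x\in U$ for which $\cl\cone(U-x)$ is a linear subspace \cite{bl}. If $U$ is
finite-dimensional, it is the relative interior $\ri U$.

For a closed subspace $M$ and a nonempty convex subset $C$ of the dual space, the
separation theorem gives
\begin{equation}\label{sep}
\cl(M^\bot+C)=\{y:\langle y,x\rangle\le\sigma_C(x)\ \ \forall x\in M\}.
\end{equation}
Let $f$ be proper, convex and lower semicontinuous with $f(0)=0$, and let
$\varepsilon>0$. Then $\partial_\varepsilon f(0)=\{f^*\le\varepsilon\}$ is nonempty
and, by \cite[Theorem 2.4.11]{zal}, its support function is
$x\mapsto\inf_{\alpha>0}(f(\alpha x)+\varepsilon)/\alpha$. This function has domain
$\cone(\dom f)$, and \eqref{sep} becomes
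\begin{equation}\label{sep2}
\cl\big(M^\bot+\partial_\varepsilon f(0)\big)
=\{y:\langle y,x\rangle\le f(x)+\varepsilon\ \ \forall x\in M\}.
\end{equation}

Let $(P_c)$ be the problem obtained from $(P)$ by replacing each $f_i$ by
$\cl f_i$. Its objective is $\cl g$, its feasible set is $F_c=S\cap\dom(\cl g)$ and
its dual is again $(D)$, so that $v(P)\ge v(P_c)\ge v(D)$. Under \eqref{top} we have
$F_c=F$ and $v(P_c)=v(P)$. Define
$$V=\cl\operatorname{span}(F_c-F_c),\qquad V_i=\cl(\pr_iV),\qquad W=\prod_{i=1}^mV_i.$$
Then $V\subseteq S\cap W$. We call $(P)$ \textit{finitely coupled} if
$\dim(W/V)<\infty$. This is clearly the case when $F_c$ is finite-dimensional.
Remark \ref{rem-fc} lists further cases, among them subspaces $S$ of finite
codimension.

Finally, for $\bar x\in\dom g$, \textit{normalizing at} $\bar x$ means replacing
each $f_i$ by $f_i(\bar x_i+\cdot)-f_i(\bar x_i)$, so that afterwards $\bar x=0$ and
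$f_i(0)=0$. If $\bar x\in S$, this lowers the three optimal values by $g(\bar x)$
and leaves $V$ and the sets $T(\bar x,\varepsilon)$ unchanged.

\section{Examples}

In the first example Theorem \ref{main} applies, although $T(x,\varepsilon)$ is
never closed for nearly optimal $x$ and small $\varepsilon$.

\begin{example}\label{ex-one}\rm
Let $f_1(u,v)=|u|-\sqrt v$ on $\R\times\R_+$ (and $+\infty$ elsewhere),
$f_2(w)=(w-1)^2$ and $S=\{(u,0,u):u\in\R\}$. Then $F=S$, and the optimum is at
$u=1/2$. We have $f_1^*(p,q)=-1/(4q)$ for $|p|\le1$, $q<0$, and $f_1^*=+\infty$
elsewhere. Hence the projection of $\partial_\varepsilon f_1(u,0)$ onto the $p$-axis is
$$I=\{p\in[-1,1]:|u|-pu<\varepsilon\},$$
and $T((u,0,u),\varepsilon)=\{(p,q,r):p+r\in I+\partial_\varepsilon f_2(u)\}$, where
$\partial_\varepsilon f_2(u)$ is a compact interval. For $u=0$ this set is closed
for all $\varepsilon>0$. For $u\ne0$ and $0<\varepsilon\le2|u|$ the interval $I$ is
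half-open, and the set is not closed.
\end{example}

The next two examples share their first block. Let $H$ be a Hilbert space,
$K\ne\{0\}$ a weakly compact convex subset containing $0$, and $\ell:K\to\R_+$ a
weakly continuous affine function that vanishes exactly at $0$. Put
$$\phi(a,w)=\max\big\{0,1-\sqrt{w\,\ell(a)}\big\}\quad\mbox{for }(a,w)\in K\times\R_+,$$
and $\phi=+\infty$ on the rest of $H\times\R$. This function is proper, convex and
lower semicontinuous. Let $f_1=\phi^*$, so that $f_1^*=\phi$. The minimum of
$\phi(a,\cdot)$ is $0$ for $a\in K\setminus\{0\}$ and $1$ for $a=0$. Thus
$f_1(x,0)=\sigma_K(x)\ge0$, and the projection of $\partial_\varepsilon f_1(0,0)$
onto $H$ is
$$K_\varepsilon=K\setminus\{0\}\ \mbox{ if }0<\varepsilon<1,\qquad
K_\varepsilon=K\ \mbox{ if }\varepsilon\ge1.$$

\begin{example}\label{ex-sharp}\rm
Let $C\subseteq H$ be a nonempty closed convex set, with recession cone $C_\infty$,
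such that
\begin{equation}\label{KC}
K\cap(-C_\infty)=\{0\}\quad\mbox{and}\quad
\forall b\in C\ \exists a\in K\setminus\{0\}:\ b-a\in C.
\end{equation}
Take $f_2(x,t)=\max\{\sigma_C(x)+t,-1\}$ and $S=\{((x,0),(x,t)):x\in H,\ t\in\R\}$.
The substitution $s=\sigma_C(x)+t$ shows that $f_2^*(b,\theta)=1-\theta$ if either
$0<\theta\le1$ and $b\in\theta C$, or $\theta=0$ and $b\in C_\infty$; otherwise
$f_2^*(b,\theta)=+\infty$. The space $S^\bot$ is the kernel of
$\pi((a,w),(b,\theta))=(a+b,\theta)$, so
$$T(0,\varepsilon)=\pi^{-1}\big((K_\varepsilon\times\{0\})+\partial_\varepsilon f_2(0,0)\big).$$
For $\varepsilon<1$ the elements of $\partial_\varepsilon f_2(0,0)$ are the pairs
$(\theta b,\theta)$ with $b\in C$ and $1-\varepsilon\le\theta\le1$. With $a$ as in
\eqref{KC}, such a pair equals $(\theta a,0)+(\theta(b-a),\theta)$. We may therefore
replace $K_\varepsilon$ by the weakly compact set $K$, and $T(0,\varepsilon)$ is
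closed for every $\varepsilon>0$.

On the other hand $v(P)=-1$, attained at $x=0$, $t=-1$. A dual feasible point with
finite value has $\theta=0$ and $a=-b\in K\cap(-C_\infty)=\{0\}$, so $v(D)=-2$. We
give two instances of \eqref{KC}.

(i) \textit{A relative boundary point in finite dimensions.} Let $H=\R^2$, let $K$
be the closed unit disc centred at $(1,0)$, $\ell(a)=a_1$ and
$C=\{b:b_1\ge e^{-b_2}\}$, so that $C_\infty=\R^2_+$. Given $b\in C$, choose
$b'\in C$ with $b_1'<b_1$ and take $a=s(b-b')$ with $s>0$ small.

(ii) \textit{A relative interior point with infinite coupling.} Let $C$ be the
closed unit ball of $H=\ell^2$, $J$ the diagonal operator with entries $2^{-n}$, and
$e$ a unit vector outside the range of $J$. Put $K=J(e+C)$ and
$\ell(Jz)=\langle z,e\rangle$. The requirements on $\ell$ hold because $J$ is a weak
homeomorphism of $e+C$ onto $K$ and $\|z\|^2\le2\langle z,e\rangle$ on $e+C$. For
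$b\in C\setminus\{0\}$ the vector $Jb$ is not a multiple of $e$, so
$\sigma_K(b)=\langle e,Jb\rangle+\|Jb\|>0$. Hence $\langle a,b\rangle>0$ for some
$a\in K$, and $b-sa\in C$ for small $s>0$. For $b=0$ any sufficiently small
$a\in K\setminus\{0\}$ will do. Here $F=S$ and $g|_S$ is Lipschitz continuous.
\end{example}

Condition \eqref{bby}, unlike exact closedness, cannot be tested at one point.

\begin{example}\label{ex-relax}\rm
Define $f_1$ as above with $H=\R$, $K=[0,1]$ and $\ell(a)=a$. Let
$f_2(x)=\max\{x,-1\}$ and $S=\{((x,0),x):x\in\R\}$. Then $F=S$, and $f_2^*(b)=1-b$
on $\dom f_2^*=[0,1]$. The set $T(0,\varepsilon)$ is described by
$a+b\in(1-\varepsilon,2]$ if $\varepsilon<1$, and by $a+b\in[0,2]$ if
$\varepsilon\ge1$. Thus $\cl T(0,\varepsilon)\subseteq T(0,c\varepsilon)$ for all
$\varepsilon>0$ and all $c>1$. Yet $v(P)=-1$ and $v(D)=-2$.
\end{example}

Closedness of the sums of $\varepsilon$-subdifferentials does not imply closedness
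of the sum of the epigraphs of the conjugates \cite[Example 3.6]{bby}. The precise
relation between these two conditions was left open in \cite[Section 1]{bby}. Our
last example shows that the converse implication fails too. It is covered by
Theorem \ref{blocks}.

\begin{example}\label{ex-epi}\rm
Let $C_1=\{(u,v):v\ge(\max\{u,0\})^2\}$ and $C_2=\R_-\times\{0\}\subseteq C_1$. The
convex cone $\epi\sigma_{C_2}$ contains $\epi\sigma_{C_1}$, so
$\epi\sigma_{C_1}+\epi\sigma_{C_2}=\epi\sigma_{C_2}$ is closed. At $x=(-1,0)$ we find
$$\partial_\varepsilon\delta_{C_1}(x)=\{(0,0)\}\cup
\Big\{(p,q):p\ge0,\ q<0,\ p-\frac{p^2}{4q}\le\varepsilon\Big\}$$
and $\partial_\varepsilon\delta_{C_2}(x)=[0,\varepsilon]\times\R$. The sum of these
sets is $[0,2\varepsilon)\times\R$, which is closed for no $\varepsilon>0$.
\end{example}

\section{Zero duality gap from a single feasible point}

We need two known facts, whose short proofs we include. The first is the multiplier
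rule underlying partially finite programming \cite{bl}.

\begin{lemma}\label{mult}
{\rm(i)} Let $\varphi$ be a proper convex function on a vector space $Z$, and $A$ a
linear map from $Z$ to a finite-dimensional space $M$ with
$0\in\inte A(\dom\varphi)$. If $\mu=\inf_{\ker A}\varphi$ is finite, then
$\varphi-\lambda\circ A\ge\mu$ on $Z$ for some linear functional $\lambda$ on $M$.

{\rm(ii)} Let $\dim(W/V)<\infty$, and let $\varphi$ be a proper convex function on
$W$ such that $0\in\dom\varphi$ and $\cone(\dom\varphi)$ is dense in $W$. If
$\mu=\inf_V\varphi$ is finite, then $\varphi-y\ge\mu$ on $W$ for some
$y\in V^\bot\subseteq X^*$.
\end{lemma}

\begin{proof}
(i) The convex function $u\mapsto\inf\{\varphi(z):Az=u\}$ has the finite value $\mu$
at the interior point $0$ of its domain. Take for $\lambda$ a subgradient at $0$.

(ii) The quotient map $A:W\to W/V$ is continuous. So $\cone A(\dom\varphi)$ is a
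dense convex subset of a finite-dimensional separated space, and hence is the whole
space. Thus $0\in\inte A(\dom\varphi)$. Apply (i) and extend $\lambda\circ A$ to $X$
by the Hahn--Banach theorem.
\end{proof}

The second fact concerns extreme points of Minkowski sums, a topic studied in
\cite{ht}.

\begin{lemma}\label{ext}
Let $Q$ and $R$ be nonempty compact convex subsets of a finite-dimensional space,
and $a$ an extreme point of $Q$. Then there is $b\in R$ such that $a'+b'=a+b$ with
$a'\in Q$, $b'\in R$ implies $a'=a$.
\end{lemma}

\begin{proof}
We use induction on $\dim Q$, the case $Q=\{a\}$ being trivial. If $\dim Q>0$, then
$a\notin\ri Q$, so some linear functional that is not constant on $Q$ attains its
maximum over $Q$ at $a$. Let $Q_0$ and $R_0$ be its sets of maximizers over $Q$ and
$R$. Since $\dim Q_0<\dim Q$, there is $b\in R_0$ with the required property for
$Q_0$ and $R_0$. If $a'+b'=a+b$ with $a'\in Q$, $b'\in R$, then $a'\in Q_0$ and
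$b'\in R_0$, whence $a'=a$.
\end{proof}

The key step is the following description of the closedness condition.

\begin{proposition}\label{dec}
Let the $f_i$ be lower semicontinuous, let $(P)$ be finitely coupled,
$\bar x\in\qri F$ and $\varepsilon>0$. Then $T(\bar x,\varepsilon)$ is closed if and
only if the following two conditions hold:
\begin{itemize}
\item[\rm(i)] $T(\bar x,\varepsilon)+V^\bot=T(\bar x,\varepsilon)$;
\item[\rm(ii)] $V_i^\bot+\partial_\varepsilon f_i(\bar x_i)$ is closed in $X_i^*$ for
$i=1,\dots,m$.
\end{itemize}
\end{proposition}

\begin{proof}
Normalize at $\bar x$ and write
$$T=T(0,\varepsilon),\quad C_i=\partial_\varepsilon f_i(0),\quad p_i=\sigma_{C_i},\quad
p(x)=\sum_ip_i(x_i),\quad D_i=\cl(V_i^\bot+C_i).$$
We have $\dom p=\prod_i\cone(\dom f_i)=\cone(\dom g)$, so $S\cap\dom p=\cone F$.
Since $0\in\qri F$, this cone is dense in $V$. Projecting, we see that
\begin{equation}\label{dense}
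V_i\cap\dom p_i\ \mbox{ is dense in }V_i,\qquad i=1,\dots,m.
\end{equation}

\textit{Step 1: the closure of $T$.} We claim that
\begin{equation}\label{clT}
\cl T=V^\bot+\prod_{i=1}^mD_i.
\end{equation}
As $S\cap\dom p\subseteq V\subseteq S$, formula \eqref{sep} gives
$\cl T=\{y:y\le p\mbox{ on }V\}$. It also gives
$D_i=\{y_i:y_i\le p_i\mbox{ on }V_i\}$. This proves ``$\supseteq$''. If $y\in\cl T$,
then $\inf_V(p-y)=0$. By \eqref{dense} and Lemma \ref{mult}(ii) there is
$z\in V^\bot$ with $y+z\le p$ on $W$. Setting all components of the argument but one
equal to zero, we get $y+z\in\prod_iD_i$. This proves \eqref{clT}.

Since $\prod_iV_i^\bot\subseteq V^\bot$, conditions (i) and (ii) turn \eqref{clT}
into $\cl T=V^\bot+\prod_iC_i\subseteq T$. Conversely, assume from now on that $T$
is closed. Then (i) follows from \eqref{clT}, and by symmetry it remains to prove
that $D_1\subseteq V_1^\bot+C_1$.

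\textit{Step 2: restriction to $W$.} Let $\hat C_i\subseteq\hat D_i\subseteq V_i^*$
be the convex sets of restrictions to $V_i$ of the elements of $C_i$ and $D_i$. We
must show that $\hat D_1\subseteq\hat C_1$. By the Hahn--Banach theorem,
$\hat D_i=\{y_i\in V_i^*:y_i\le p_i\mbox{ on }V_i\}$. This set contains no
half-line: the direction of a half-line would be nonpositive on $V_i\cap\dom p_i$,
hence zero by \eqref{dense}. So every product of some of the sets $\hat D_i$ meets
each finite-dimensional affine subspace in a compact convex set.

Let $L$ be the annihilator of $V$ in $W^*=\prod_iV_i^*$. It is finite-dimensional,
because $(P)$ is finitely coupled. From $\prod_iD_i\subseteq T$ and
$S^\bot\subseteq V^\bot$ we obtain
\begin{equation}\label{incl}
\prod_{i=1}^m\hat D_i\subseteq L+\prod_{i=1}^m\hat C_i.
\end{equation}
If $m=1$, then $L=\{0\}$ and we are done. Otherwise let $L_1$ and $L'$ be the
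projections of $L$ to $V_1^*$ and to $\prod_{i\ge2}V_i^*$. If $(l_1,0)\in L$, then
$l_1$ vanishes on the dense subspace $\pr_1V$ of $V_1$, so $l_1=0$. Hence
$L=\{(\Lambda l,l):l\in L'\}$ for a linear map $\Lambda:L'\to L_1$.

\textit{Step 3: cancellation of the other blocks.} Fix $c\in\hat D_1$ and any
$c'\in D':=\prod_{i\ge2}\hat D_i$. By Step 2,
$$Q=\{a\in L_1:c+a\in\hat D_1\}\quad\mbox{and}\quad
R=\{-\Lambda r:r\in L',\ c'+r\in D'\}$$
are compact convex subsets of $L_1$ containing $0$. Let $a$ be an extreme point of
$Q$, and let $b=-\Lambda r$, with $r\in L'$ and $c'+r\in D'$, be given by Lemma
\ref{ext}. Applying \eqref{incl} to $(c+a,c'+r)$, we find $l\in L'$ such that
$$c+a+\Lambda l\in\hat C_1\quad\mbox{and}\quad c'+r+l\in D'.$$
Then $a'=a+\Lambda l\in Q$, $b'=-\Lambda(r+l)\in R$ and $a'+b'=a+b$. Therefore
$a'=a$, and so $c+a\in\hat C_1$. Since $Q$ is the convex hull of its extreme points
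and $\hat C_1$ is convex, $c+Q\subseteq\hat C_1$. In particular $c\in\hat C_1$.
\end{proof}

We can now prove the main result. Part (a) is the one-point criterion. Part (b) is a
quantitative form of the argument of \cite{bc,bby}; it records what remains true at
an arbitrary point and for arbitrary coupling. Neither part assumes \eqref{top}.

\begin{theorem}\label{main}
Let $X_i$ be separated locally convex spaces, $f_i:X_i\to\B$ proper convex functions
with $\cl f_i$ proper, $i=1,\dots,m$, and $S\subseteq\prod_iX_i$ a closed linear
subspace with $F\neq\emptyset$.

{\rm(a)} Let $(P)$ be finitely coupled. Suppose that, for one point
$\bar x\in F\cap\qri F_c$, the set $T(\bar x,\varepsilon)$ is nonempty and closed
for all $\varepsilon$ in a dense subset $E$ of $(0,\infty)$. Then $v(D)=v(P_c)$ and,
more generally,
\begin{equation}\label{stable}
(\cl g+\delta_S)^*=g^*\square\,\delta_{S^\bot}\quad\mbox{on }X^*.
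\end{equation}
Thus $v(P)=v(D)$ if and only if $v(P)=v(P_c)$, and in particular under \eqref{top}.

{\rm(b)} If $x\in F$, $\varepsilon>g(x)-v(P_c)$ and $T(x,\varepsilon)$ is closed,
then $v(D)\ge g(x)-m\varepsilon$.
\end{theorem}

\begin{proof}
(a) Subtracting a continuous linear functional from $g$ only translates the sets
$T(\bar x,\varepsilon)$. So \eqref{stable} follows once we have shown that
$v(D)=v(P_c)$. Since $\partial_\varepsilon f_i(\bar x_i)\ne\emptyset$ for
arbitrarily small $\varepsilon$, we have $f_i(\bar x_i)=(\cl f_i)(\bar x_i)$. Hence
$f_i$ and $\cl f_i$ have the same $\varepsilon$-subdifferentials at $\bar x_i$, and
we may assume that $f_i=\cl f_i$. Normalize at $\bar x$. By weak duality we may also
assume that $\mu=v(P)=\inf_Vg$ is finite.

By \eqref{dense}, Lemma \ref{mult}(ii) applies to $g|_W$ and yields $y\in V^\bot$
with $g-y\ge\mu$ on $W$. The numbers
$$\gamma_i=\sup_{x_i\in V_i}\{\langle y_i,x_i\rangle-f_i(x_i)\}\ge0$$
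therefore satisfy $\sum_i\gamma_i\le-\mu$. Fix $\eta>0$ and choose
$\varepsilon_i\in E\cap(\gamma_i,\gamma_i+\eta)$. For each $i$, formula \eqref{sep2}
and Proposition \ref{dec}(ii), applied with $\varepsilon=\varepsilon_i$, give
$$y_i\in\cl\big(V_i^\bot+\partial_{\varepsilon_i}f_i(0)\big)
=V_i^\bot+\partial_{\varepsilon_i}f_i(0).$$
So there are $z_i\in y_i+V_i^\bot$ with $f_i^*(z_i)\le\varepsilon_i$. The vector
$z=(z_1,\dots,z_m)$ satisfies
$$z\in V^\bot\quad\mbox{and}\quad g^*(z)\le-\mu+m\eta.$$

It remains to pass from $V^\bot$ to the possibly smaller space $S^\bot$. Let
$\rho=\max_i\varepsilon_i\in E$. Then $z\in T(0,\rho)$, and Proposition \ref{dec}(i)
shows that $-nz=z-(n+1)z\in T(0,\rho)$ for every integer $n\ge1$. Hence there is
$w^n\in\prod_i\partial_\rho f_i(0)$ with $nz+w^n\in S^\bot$. By convexity,
$$-v(D)\le g^*\Big(\frac{nz+w^n}{n+1}\Big)\le\frac{n(-\mu+m\eta)+m\rho}{n+1}.$$
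Letting $n\to\infty$ and then $\eta\to0$, we obtain $v(D)\ge\mu$.

(b) Put $h(y)=(g^*\square\,\delta_{S^\bot})(y)+g(x)-\langle y,x\rangle$. The
Moreau--Rockafellar formula
$(\cl g+\delta_S)^*=\cl(g^*\square\,\delta_{S^\bot})$ (see \cite{zal}) gives
$(\cl h)(0)=g(x)-v(P_c)<\varepsilon$. So $0\in\cl\{h<\varepsilon\}$. Since $x\in S$,
we have
$$\{h<\varepsilon\}\subseteq S^\bot+\partial_\varepsilon g(x)\subseteq T(x,\varepsilon),$$
and therefore $0\in T(x,\varepsilon)$. Choose
$x^*\in S^\bot\cap\prod_i\partial_\varepsilon f_i(x_i)$. Adding the $m$ defining
inequalities gives $g(x)+g^*(x^*)\le m\varepsilon$.
\end{proof}

\begin{remark}\label{rem-fc}\rm
(i) If $\qri F_c\ne\emptyset$ and $S$ has finite codimension, then $(P)$ is finitely
coupled. Indeed, translate a point of $\qri F_c$ to $0$. The convex set
$U=\prod_i\pr_i(\cone F_c)$ is dense in $W$, and $U\cap S=\cone F_c$. A dense convex
set meets a closed hyperplane in a dense subset of that hyperplane, since it has
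points on both sides in every convex neighbourhood of a point of the hyperplane. By
induction $U\cap S$ is dense in $W\cap S$, so $V=W\cap S$.

(ii) If $X_2,\dots,X_m$ are finite-dimensional, then $(P)$ is finitely coupled.
Indeed, the closed subspace $\{x_1:(x_1,0,\dots,0)\in V\}$ has finite codimension in
$\pr_1V$, which is therefore closed and equal to $V_1$.

(iii) In separable Banach spaces $\qri F_c\neq\emptyset$. The closed convex set
$\epi(\cl g+\delta_S)$ has a quasi relative interior point \cite{bl}, and its
projection lies in $\qri F_c$.
\end{remark}

\begin{remark}\rm
(i) Under \eqref{top}, the sets $T(x,\varepsilon)$, $x\in F$, are automatically
nonempty and $F\cap\qri F_c=\qri F$. The theorem of Bo\c{t} and Csetnek follows in
full generality from (b): if $v(P)$ is finite, take $x\in F$ with
$g(x)<v(P)+\varepsilon$ and let $\varepsilon\to0$. In their counterexample to the
statement of Bertsekas \cite[Section 2]{bc}, part (a) applies at $\bar x=(0,3,0)$
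and identifies the dual value $0$ as $v(P_c)$.

(ii) If $v(P_c)$ is finite and $T(x,\varepsilon)$ is closed for all $\varepsilon>0$,
then (b) gives
$$v(P_c)-v(D)\le(m-1)\big(g(x)-v(P_c)\big).$$
Both instances of Example \ref{ex-sharp} attain this bound, with $m=2$ and $x=0$.
\end{remark}

For sums of functions on one space, the setting of \cite{bby}, we obtain the
following. Its point $\bar u$ is taken from $\ri\bigcap_i\dom h_i$, which is never
empty; the relative interiors of the individual domains need not meet.

\begin{corollary}
Let $h_1,\dots,h_m$ be proper convex lower semicontinuous functions on a separated
locally convex space $Y$, with $\bigcap_i\dom h_i$ nonempty and finite-dimensional.
Suppose that for one $\bar u\in\ri\bigcap_i\dom h_i$ the set
$\sum_i\partial_\varepsilon h_i(\bar u)$ is closed for all $\varepsilon>0$. Then
$(h_1+\dots+h_m)^*=h_1^*\square\cdots\square\,h_m^*$.
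\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(a) with $S$ the diagonal of $Y^m$ and
$\bar x=(\bar u,\dots,\bar u)$. The set $T(\bar x,\varepsilon)$ is the preimage of
$\sum_i\partial_\varepsilon h_i(\bar u)$ under addition.
\end{proof}

Rockafellar's duality theorem for scalar blocks holds for every subspace $S$. We
finally determine which blocks can take the place of the scalar ones. The result is
a counterpart for duality gaps of Klee's theorem on convex sets without flat
asymptotes (\cite[Theorem 4]{klee}; see also \cite[Corollary 2]{mns}). The proof
uses the facial reduction idea of Borwein and Wolkowicz \cite{bw}.

\begin{theorem}\label{blocks}
Let $f_i:X_i\to\B$ be proper, convex and lower semicontinuous, and let
$\bar x\in\dom g$ be arbitrary. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For each $i$, each finite-dimensional subspace $N\subseteq X_i^*$ and
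all $0<\varepsilon<\varepsilon'$,
\begin{equation}\label{block}
\cl\big(N+\partial_\varepsilon f_i(\bar x_i)\big)\subseteq
N+\partial_{\varepsilon'}f_i(\bar x_i).
\end{equation}
\item[\rm(ii)] For every closed subspace $S\subseteq X$ of finite codimension,
$(g+\delta_{\bar x+S})^*=g^*\square\,\delta_{\bar x+S}^*$.
\end{itemize}
In particular, {\rm(i)} implies $v(P)=v(D)$ for every such $S$ containing $\bar x$.
\end{theorem}

\begin{proof}
Normalize at $\bar x$; this affects neither statement.

(ii)$\Rightarrow$(i). Let $Z\subseteq X_i$ be the common kernel of the elements of
$N$, so that $Z^\bot=N$, and let $S=\{x:x_i\in Z\}$. Take
$y_i\in\cl(N+\partial_\varepsilon f_i(0))$ and $y_j\in\dom f_j^*$ for $j\ne i$.
Evaluating (ii) at $y$ and cancelling the terms $f_j^*(y_j)$, we get
$$\inf_{\nu\in N}f_i^*(y_i-\nu)=(f_i+\delta_Z)^*(y_i)\le\varepsilon,$$
where the inequality comes from \eqref{sep2}. Hence
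$y_i\in N+\partial_{\varepsilon'}f_i(0)$.

(i)$\Rightarrow$(ii). Statement (i) is invariant under linear perturbations of $g$,
so it suffices to prove that $v(D)\ge v(P)$, and we may assume that $v(P)$ is
finite. Write $S=\{x:\sum_iA_ix_i=0\}$ with continuous linear maps
$A_i:X_i\to\R^k$. For a subspace $M\subseteq\R^k$ and $\lambda\in\R^k$ put
$$e_i(M,\lambda)=\sup_{A_ix_i\in M}\{\langle\lambda,A_ix_i\rangle-f_i(x_i)\}\ge0,
\qquad d(M)=\inf_{\lambda\in\R^k}\sum_ie_i(M,\lambda).$$
Call $M$ admissible if $d(M)=-v(D)$ and $A_ix_i\in M$ for all $x\in F$ and all $i$.
Since $S^\bot=\{(A_1^*\lambda,\dots,A_m^*\lambda):\lambda\in\R^k\}$, the space
$\R^k$ is admissible. Let $M$ be admissible of least dimension. We claim that $0$ is
an interior point, relative to $M$, of the convex set
$$G=\sum_i\big(M\cap A_i(\dom f_i)\big).$$

Suppose not. Then some $u\in M\setminus\{0\}$ satisfies $\langle u,\cdot\rangle\le0$
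on $G$. The same holds on each summand of $G$, as all summands contain $0$. Let
$M'=M\cap u^\bot$. For $x\in F$ the nonpositive numbers $\langle u,A_ix_i\rangle$
add up to zero, so $A_ix_i\in M'$ for all $i$. Clearly $d(M')\le d(M)$.

For the reverse inequality, take any $\lambda$ and any real numbers $\varepsilon_i$
with $e_i(M',\lambda)<\varepsilon_i$ for all $i$. The annihilator of $A_i^{-1}(M')$
is the finite-dimensional space $N_i=A_i^*(M'^\bot)$. By \eqref{sep2},
$A_i^*\lambda\in\cl(N_i+\partial_\varepsilon f_i(0))$ whenever
$e_i(M',\lambda)<\varepsilon<\varepsilon_i$. So \eqref{block} provides
$\nu_i\in M'^\bot$ with $f_i^*(A_i^*(\lambda+\nu_i))\le\varepsilon_i$. The
orthogonal projection of $\nu_i$ onto $M$ has the form $t_iu$, whence
$e_i(M,\lambda+t_iu)\le\varepsilon_i$. By the choice of $u$, the functions
$t\mapsto e_i(M,\lambda+tu)$ are nonincreasing. Taking $t=\max_it_i$, we obtain
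$d(M)\le\sum_i\varepsilon_i$. Thus $d(M')=d(M)$ and $M'$ is admissible, contrary to
the minimality of $M$. The claim follows.

Now apply Lemma \ref{mult}(i) to the restriction of $g$ to
$Z=\prod_iA_i^{-1}(M)\supseteq F$ and to the map $x\mapsto\sum_iA_ix_i$ from $Z$ to
$M$. It yields $\lambda\in M$ with $\sum_ie_i(M,\lambda)\le-v(P)$. Hence
$-v(D)=d(M)\le-v(P)$.
\end{proof}

\begin{remark}\rm
A proper convex lower semicontinuous function $f_i$ satisfies \eqref{block} at every
point of its domain in each of the following cases (we normalize at that point).

(i) $f_i$ is finite and continuous. Then $\partial_\varepsilon f_i(0)$ is compact.

(ii) $X_i$ is finite-dimensional, and $f_i$ is polyhedral or one of $\dom f_i$,
$\dom f_i^*$ lies in a line. Then $\partial_\varepsilon f_i(0)$ is polyhedral.

(iii) $X_i$ is finite-dimensional and $f_i^*$ is finite. Then
$f_i^*\square\,\delta_N$ is finite and convex, hence continuous, so it is at most
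$\varepsilon$ on $\cl(N+\partial_\varepsilon f_i(0))$.

(iv) $f_i$ is the indicator function of a closed convex subset of $\R^2$. Only
$\dim N=1$ needs an argument. As
$\partial_\varepsilon f_i(0)=\varepsilon\,\partial_1f_i(0)$, its image in $\R^2/N$ is
$\varepsilon I$ for a fixed interval $I\ni0$, and
$\cl(\varepsilon I)\subseteq\varepsilon'I$.

Consequently, a feasible problem made of any mixture of such blocks, with $S$ of
finite codimension, has no duality gap. For blocks of types (i) and (ii) compare
\cite[Section 4.1]{bertsekas}. Type (iv) includes epigraphs of closed convex
functions of one variable, and so is related to Tseng's result on separable
constraints \cite{tseng}. For blocks of this type the sets $T(x,\varepsilon)$ need
not be closed, as Example \ref{ex-epi} shows.
\end{remark}

\end{document}
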